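# A short global convergence proof for an Augmented Lagrangian algorithm in nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorems of Birgin, Gómez, Haeser, Mito and Viana for their safeguarded Augmented Lagrangian algorithm with two levels of semidefinite constraints. The hypotheses are theirs: continuously differentiable data and subproblem tolerances tending to zero. Every limit point satisfies the Approximate-Karush-Kuhn-Tucker (AKKT) condition for minimizing the upper-level infeasibility over the lower-level set, and every feasible limit point satisfies AKKT for the original problem. Both results follow from one auxiliary matrix, defined through the limit of the reciprocal penalty parameters. This matrix approximates the penalized constraint along the whole sequence of iterates and has a common eigenbasis with the multiplier.

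**Keywords:** Augmented Lagrangian, Nonlinear Semidefinite Programming, Sequential Optimality Conditions, Global Convergence.

## 1 Introduction

Safeguarded Augmented Lagrangian methods with constrained subproblems were developed for nonlinear programming in [1, 7]. Their limit points can be described without constraint qualifications by the AKKT condition [3]. Andreani, Haeser and Viana [4] extended this condition and the method to nonlinear semidefinite programming (NLSDP). Birgin, Gómez, Haeser, Mito and Viana [6] then allowed semidefinite constraints in the subproblems. Their main result, [6, Theorem 3.2], states that feasible limit points satisfy AKKT when the data are continuously differentiable and the tolerances tend to zero. Its companion, [6, Theorem 3.1], describes limit points that may be infeasible. We reprove both at full strength.

In [6], each theorem is proved once for unbounded and once for bounded penalty parameters. In the bounded case, a limit of the multipliers is extracted and a fixed-point equation for it is solved spectrally. The same pattern appears in [8, Theorem 2.5], which adapts the argument of Andreani, Gómez, Haeser, Mito and Ramos [2] for general cones and a different sequential condition. Even for scalar constraints, the recent analysis in [5] distinguishes the two penalty regimes once for complementarity and again for infeasibility.

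The shortest route we know is through normal cones, as in Jia, Kanzow, Mehlitz and Wachsmuth [9]; see also [11]. There the multiplier is normal to the constraint set at a shifted value of the constraint. The shift is the residual $V^k$ of the algorithm, and a case analysis shows that it vanishes along subsequences with a feasible limit. To recover the results of [6], one must then translate normality into the eigenvalue form of AKKT. One must also give a separate argument for infeasible limit points, at which this shift does not vanish.

We use a different approximation of the penalized constraint $G_1$. With $\rho_k$ the penalty parameter, $\bar\Omega^k$ the safeguarded multiplier and $\Omega^k$ the updated multiplier, it is

$$B_k=G_1(x^k)+\frac{\bar\Omega^k}{\rho_k}-\sigma\Omega^k,\qquad \sigma=\lim_{k\to\infty}\frac1{\rho_k}.$$

The difference $B_k-G_1(x^k)$ tends to zero along the whole sequence, whether or not the iterates approach feasibility. The negative eigenvalues of $B_k$ give complementarity, and its positive part gives the gradient of the infeasibility measure. The two penalty regimes are still distinguished, but only once, in a few lines that involve no limit point. Neither theorem then needs a case analysis, a limit of multipliers, a normal cone, or a proof that bounded penalties force feasibility.

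The two forms that $B_k$ can take are known. For $\sigma=0$ it is the matrix diagonalized in the unbounded case of [6, Theorem 3.2]. For $\sigma>0$ it eventually equals the shifted constraint $G_1(x^k)-V^k$ of [9]. Our contribution is to combine them in one formula and to derive both theorems from it.

Section 2 recalls the optimality conditions and records how they pass to the limit. Section 3 contains the algorithm and the convergence proofs, and Section 4 concludes.

**Notation:** We write $\mathbb S^m$ for the real symmetric $m\times m$ matrices and $\mathbb S^m_+$ for the positive semidefinite ones. Matrices carry the trace inner product and the Frobenius norm, and $A\oplus B$ is the block-diagonal matrix with blocks $A$ and $B$. An orthogonal matrix $U$ *diagonalizes* $A$ if $U^TAU$ is diagonal, and then $\lambda_i^U(A):=(U^TAU)_{ii}$. The adjoint of the derivative of a map $G$ at $x$ is $DG(x)^*$.

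## 2 Preliminaries

The projection $[A]_+$ of $A\in\mathbb S^m$ onto $\mathbb S^m_+$ is obtained by replacing the negative eigenvalues of $A$ with zero in any orthogonal diagonalization. We use two classical facts about projections onto closed convex cones [10]: the map $A\mapsto[A]_+$ is nonexpansive, and $A\mapsto\|[A]_+\|^2$ is differentiable with gradient $2[A]_+$.

For continuously differentiable $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb S^m$, consider

$$\text{Minimize } f(x)\quad\text{subject to}\quad G(x)\preceq0.\tag{1}$$

**Definition 2.1** (AKKT [4]). *A feasible point $\bar x$ of (1) is an AKKT point if there are $x^k\to\bar x$, a dual sequence $\{\Omega^k\}\subset\mathbb S^m_+$, and orthogonal matrices $S_k\to U$, with $S_k$ diagonalizing $\Omega^k$ and $U$ diagonalizing $G(\bar x)$, such that*

$$\nabla f(x^k)+DG(x^k)^*\Omega^k\to0,\tag{2}$$

$$\lambda_i^U(G(\bar x))<0\ \Rightarrow\ \lambda_i^{S_k}(\Omega^k)=0\quad\text{for all } i \text{ and all large }k.\tag{3}$$

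To state the stopping criterion for the subproblems, it is convenient to name its complementarity part.

**Definition 2.2.** *Let $\varepsilon\ge0$. A pair $(A,\Omega)\in\mathbb S^m\times\mathbb S^m_+$ is $\varepsilon$-complementary if there are orthogonal matrices $U$ and $S$, diagonalizing $A$ and $\Omega$ respectively, such that $\|U-S\|\le\varepsilon$ and*

$$\lambda_i^U(A)<-\varepsilon\ \Rightarrow\ \lambda_i^S(\Omega)=0\quad\text{for all } i.$$

*A point $x$ is an $\varepsilon$-KKT point of (1) if, for some $\Omega\in\mathbb S^m_+$, the pair $(G(x),\Omega)$ is $\varepsilon$-complementary, $\|\nabla f(x)+DG(x)^*\Omega\|\le\varepsilon$, and $\|[G(x)]_+\|\le\varepsilon$.*

This is the criterion (5)–(8) of [6]. The following compactness argument is the one used there for the lower-level constraints. We apply it to both levels.

**Lemma 2.1.** *Suppose that $A_k\to G(\bar x)$, that $\varepsilon_k\to0$, and that each pair $(A_k,\Omega^k)$ is $\varepsilon_k$-complementary. Then, along a subsequence, (3) holds with orthogonal matrices $S_k\to U$ as in Definition 2.1.*

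*Proof.* Take $U_k$ and $S_k$ from Definition 2.2. The orthogonal group is compact, so along a subsequence $U_k\to U$, and hence $S_k\to U$. The matrix $U^TG(\bar x)U=\lim U_k^TA_kU_k$ is diagonal. If its $i$-th diagonal entry is negative, then for large $k$ we have $\lambda_i^{U_k}(A_k)<-\varepsilon_k$, and so $\lambda_i^{S_k}(\Omega^k)=0$. □

## 3 The Augmented Lagrangian algorithm

Let $f:\mathbb R^n\to\mathbb R$, $G_1:\mathbb R^n\to\mathbb S^m$ and $G_2:\mathbb R^n\to\mathbb S^{\overline m}$ be continuously differentiable. The problem treated in [6] is

$$\text{Minimize } f(x)\quad\text{subject to}\quad G_1(x)\preceq0,\quad G_2(x)\preceq0,\tag{4}$$

which is (1) with $G=G_1\oplus G_2$. The lower-level constraint $G_2(x)\preceq0$ stays in the subproblems. The upper-level constraint $G_1(x)\preceq0$ is penalized through

$$L_\rho(x,\Omega):=f(x)+\frac1{2\rho}\left(\|[\Omega+\rho G_1(x)]_+\|^2-\|\Omega\|^2\right),$$

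whose gradient in $x$ is $\nabla f(x)+DG_1(x)^*[\Omega+\rho G_1(x)]_+$.

---

**Algorithm 1** ([6]). The parameters are $\tau\in(0,1)$, $\gamma>1$, $\rho_1>0$, tolerances $\varepsilon_k\ge0$, and matrices $0\preceq\bar\Omega^1\preceq\Omega^{\max}$. With the convention $\|V^0\|=+\infty$, repeat the following for $k=1,2,\dots$

**Step 1:** Obtain an $\varepsilon_k$-KKT point $x^k$ for the minimization of $L_{\rho_k}(x,\bar\Omega^k)$ subject to $G_2(x)\preceq0$.

**Step 2:** Put $V^k:=[\bar\Omega^k/\rho_k+G_1(x^k)]_+-\bar\Omega^k/\rho_k$. Take $\rho_{k+1}:=\rho_k$ when $\|V^k\|\le\tau\|V^{k-1}\|$, and $\rho_{k+1}:=\gamma\rho_k$ otherwise.

**Step 3:** Put $\Omega^k:=[\bar\Omega^k+\rho_kG_1(x^k)]_+$, and let $\bar\Omega^{k+1}$ be its projection onto the compact set $\{X\in\mathbb S^m\mid0\preceq X\preceq\Omega^{\max}\}$.

---

Fix an infinite sequence generated by the algorithm. Step 1 provides multipliers $\underline\Omega^k\in\mathbb S^{\overline m}_+$ such that the residual

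$$r^k:=\nabla f(x^k)+DG_1(x^k)^*\Omega^k+DG_2(x^k)^*\underline\Omega^k$$

satisfies

$$\|r^k\|\le\varepsilon_k,\tag{5}$$

while

$$\|[G_2(x^k)]_+\|\le\varepsilon_k\quad\text{and}\quad(G_2(x^k),\underline\Omega^k)\text{ is }\varepsilon_k\text{-complementary}.\tag{6}$$

Since $\{\rho_k\}$ is nondecreasing, we may define

$$\sigma:=\lim_{k\to\infty}\frac1{\rho_k},\qquad\theta_k:=\frac1{\rho_k}-\sigma,\qquad B_k:=G_1(x^k)+\frac{\bar\Omega^k}{\rho_k}-\sigma\Omega^k.$$

Thus $\theta_k\ge0$ and $\theta_k\to0$. The next lemma contains all that we need from Steps 2 and 3.

**Lemma 3.1.** *We have $B_k-G_1(x^k)\to0$. Moreover, for every $k$, the pair $(B_k,\Omega^k)$ is $0$-complementary and $[B_k]_+=\theta_k\Omega^k$.*

*Proof.* The difference $B_k-G_1(x^k)$ equals $\bar\Omega^k/\rho_k-\sigma\Omega^k$. If $\sigma=0$, it tends to zero because $\{\bar\Omega^k\}$ is bounded. If $\sigma>0$, the penalty parameter increases only finitely often. Then, for large $k$, we have $\rho_k=1/\sigma$ and $\|V^k\|\le\tau\|V^{k-1}\|$, so the difference equals $-V^k$ and tends to zero.

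Now fix $k$, and let $R$ diagonalize $W:=G_1(x^k)+\bar\Omega^k/\rho_k$, with eigenvalues $w_i:=\lambda_i^R(W)$. Since $\Omega^k=\rho_k[W]_+$ and $B_k=W-\sigma\Omega^k$, the same $R$ diagonalizes both matrices, and

$$\big(\lambda_i^R(B_k),\ \lambda_i^R(\Omega^k)\big)=\begin{cases}(w_i,\ 0)&\text{if }w_i\le0,\\(\theta_k\rho_kw_i,\ \rho_kw_i)&\text{if }w_i>0.\end{cases}$$

As $\theta_k\ge0$, a negative eigenvalue of $B_k$ is always paired with a zero eigenvalue of $\Omega^k$. This is $0$-complementarity with $U=S=R$. The same display gives $\max\{0,\lambda_i^R(B_k)\}=\theta_k\lambda_i^R(\Omega^k)$ for all $i$, that is, $[B_k]_+=\theta_k\Omega^k$. □

We first treat arbitrary limit points.

**Theorem 3.1** ([6, Theorem 3.1]). *If $\varepsilon_k\to0$, then every limit point $\bar x$ of $\{x^k\}$ is an AKKT point of*

$$\text{Minimize } P(x):=\|[G_1(x)]_+\|^2\quad\text{subject to}\quad G_2(x)\preceq0.\tag{7}$$

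*Definition 2.1 is satisfied by a subsequence of the iterates, with dual sequence $2\theta_k\underline\Omega^k$.*

*Proof.* Pass to a subsequence with $x^k\to\bar x$. By (6), $G_2(\bar x)\preceq0$. The pairs $(G_2(x^k),2\theta_k\underline\Omega^k)$ are $\varepsilon_k$-complementary by (6) and $\theta_k\ge0$, so Lemma 2.1 gives (3) along a further subsequence.

For (2), use $\nabla P(x)=2DG_1(x)^*[G_1(x)]_+$ and $\theta_k\Omega^k=[B_k]_+$ to write

$$\nabla P(x^k)+DG_2(x^k)^*\big(2\theta_k\underline\Omega^k\big)=2\theta_k\big(r^k-\nabla f(x^k)\big)+2DG_1(x^k)^*\big([G_1(x^k)]_+-[B_k]_+\big).$$

The vectors $r^k$ and $\nabla f(x^k)$ and the operators $DG_1(x^k)^*$ are bounded. Since $\theta_k\to0$ and $\|[G_1(x^k)]_+-[B_k]_+\|\le\|G_1(x^k)-B_k\|\to0$, the right-hand side tends to zero. □

The main theorem concerns feasible limit points.

**Theorem 3.2** ([6, Theorem 3.2]). *If $\varepsilon_k\to0$, then every limit point $\bar x$ of $\{x^k\}$ that is feasible for (4) is an AKKT point of (4). Definition 2.1 is satisfied by a subsequence of the iterates, with dual sequence $\Omega^k\oplus\underline\Omega^k$.*

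*Proof.* Pass to a subsequence with $x^k\to\bar x$. Condition (2) reads $r^k\to0$, which follows from (5). By Lemma 3.1 and (6), using block-diagonal orthogonal matrices, the pairs

$$\big(B_k\oplus G_2(x^k),\ \Omega^k\oplus\underline\Omega^k\big)$$

are $\varepsilon_k$-complementary. By Lemma 3.1, their first components converge to $G_1(\bar x)\oplus G_2(\bar x)$. Lemma 2.1 now gives (3) along a further subsequence. □

The orthogonal matrices in this proof are block diagonal, so (3) also holds for each level separately, which is the form used in [6]. Feasibility of $\bar x$ is needed only because Definition 2.1 requires it. The proof gives (2) and (3) at every limit point, as is known for scalar constraints (cf. [5, Lemma 3.2]).

The proof of Theorem 3.1 uses (5) only to bound $\{r^k\}$. That theorem therefore remains valid with a bounded tolerance in (5) and a vanishing one in (6), which recovers the remark at the end of [6, Section 3]. Likewise, the safeguard is used only to ensure that $\bar\Omega^k/\rho_k\to0$ when $\rho_k\to\infty$. Both theorems thus hold for any choice of $\bar\Omega^k\in\mathbb S^m$ with this property, which is the condition behind the elastic safeguards of [5].

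## 4 Conclusions

For continuously differentiable data and vanishing tolerances, the global convergence theory of [6] reduces to three properties of one matrix. The matrix $B_k$ approximates $G_1(x^k)$, it is complementary to $\Omega^k$, and its positive part is $\theta_k\Omega^k$. With these properties, the subproblem residual gives AKKT for the original problem at feasible limit points. The same residual multiplied by $2\theta_k$ gives AKKT for the infeasibility problem at all limit points. The argument does not address the other sequential conditions established in [2].
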